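# How many deaths are needed to estimate the conditional hazard function in the single functional index model under random left truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ left truncated lifetimes with bounded functional covariates, of which only about $D$ are followed until death. The conditional hazard is a Hölder function of time and of a single index, bounded away from zero on the time range studied. The truncation variable is independent of the curve and the lifetime, and has an unknown density bounded above and below. For a loss that is uniform in time and quadratic in the curve, we find the minimax rate as a function of $(n,D)$. The index may be known, or unknown in an ellipsoid or in the whole unit ball. The bounds match up to constants, except in two critical cases where they differ by a logarithm. For an unknown index in the unit ball and smoothness two, the rate is successively $(\log D/D)^{2/5}$, $n^{-2/9}$ and $(nD)^{-1/8}$ as $D$ grows. For smoothness three, $n^{7/12}\log n$ deaths give the same rate as $n$. For Hölder hazards without index structure, on a set of curves of polynomial metric entropy, a power of $\log n$ suffices. These gains disappear if truncation may depend on the curve.

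*2020 Mathematics Subject Classification.* Primary 62G05, 62N02; Secondary 62C20, 62R10.

*Keywords.* Conditional hazard function, Functional single index model, Truncated data, Short follow-up, Minimax rate.

## 1. Introduction

Nonparametric methods for curve-valued covariates are presented in the monograph of Ferraty and Vieu [6]. Kernel estimation of the conditional hazard function in this setting goes back to Ferraty *et al.* [5]. The rates are often logarithmic. The single functional index model of Ferraty *et al.* [4] avoids this by letting the curve $X$ act only through $\langle X,\theta\rangle$.

Mekkaoui *et al.* [12] studied the conditional hazard in this model when the lifetime $Y$ is left truncated by a variable $T$ independent of $(X,Y)$. They give almost complete rates for a kernel estimator with Lynden-Bell weights. These weights require every subject to be followed until death. They also rest on the independence of $T$ and $X$, which is not needed to identify a hazard, since a hazard can be read from the risk sets. We ask what this independence is worth, and whether it can be traded against follow-up.

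The closest results are semiparametric. Huang and Qin [9] and Wu *et al.* [19] use this independence to gain efficiency, at the usual root-$n$ rate, in the additive and Cox models. Chan [2] estimates regression parameters without follow-up under length-biased sampling. Yashin *et al.* [20] recover genotype-specific mortality from gene frequencies by age and a life table. On the nonparametric side, Comte *et al.* [3] obtain the minimax rate $n^{-1/(2+1/b+1/a)}$ for a hazard of smoothness $b$ in time and $a$ in a scalar covariate, when the probability of being at risk is bounded below. Gaïffas and Lecué [7] obtain minimax rates for single index regression in finite dimension. None of these works gives the nonparametric rate when a vanishing fraction of the deaths is observed.

We determine this rate for bounded curves, Hölder links and a truncation density bounded above and below, with a logarithmic gap in two critical cases (Theorem 3.2). Deaths are indispensable only for the marginal hazard. The effect of the curve can also be learned from the way the law of the recruited curves changes with the entry time. As a result, the rate can beat by a power of $n$ anything achievable when truncation may depend on the curve (Theorem 3.3). It can also stay constant over a polynomial range of values of $D$.

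Section 2 describes the model and the estimator. Section 3 states the minimax rates, and Section 4 treats the convergence of the estimator. Section 5 gives examples and a comparison with the fully nonparametric model. The lemmas are proved in Section 6.

## 2. Model, notations and estimators

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_l)_{l\ge1}$ and closed unit ball $\mathbb B$. The index belongs to one of the sets
$$\Theta_0=\{e_1\},\qquad \Theta_q=\Big\{\theta:\sum_l l^{2/q-1}\langle\theta,e_l\rangle^2\le1\Big\},\quad 0<q\le2 .$$
Thus $q=0$ is the case of a known index, and $\Theta_2=\mathbb B$.

For $s>0$, the Hölder norm $|v|_s$ is the sum of the sup norms of the derivatives of order less than $s$ and of the Hölder seminorm, of exponent $s+1-\lceil s\rceil$, of the last of them. Covering numbers are written $N(s,\cdot,\cdot)$. We fix $a,b>0$, $q\in[0,2]$ and $L\ge4$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on these four numbers.

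Let $P$ be the law of $X$, let $g$ be the density of $T$, and put $\mu=\mathbb P(Y\ge T)$. The conditional hazard of $Y\ge0$ is
$$h(y|x)=\lambda(y,\langle x,\theta\rangle),\qquad 0\le y\le3 .$$
The recruited triples $(X_i,Y_i,T_i)$, $i\le n$, are independent, with the law of $(X,Y,T)$ given $Y\ge T$. Subject $i$ is followed for a duration $V_i\in[0,\infty]$. We observe $X_i,T_i,V_i$ and
$$Z_i=\min(Y_i,T_i+V_i),\qquad \Delta_i=\mathbf 1\{Y_i\le T_i+V_i\}.$$
Put
$$\delta=\mathbb E\min(V_1,1),\qquad D=n\delta,\qquad \mathcal I(w)=\max(Dw,\,nw^3),\qquad p=qb(1-1/a).$$
By Lemma 4.3, the expected number of deaths recorded in $[1,3]$ is of order $D$. The sampling scheme of [12] is $V_i=\infty$. One may also follow everybody for a time $\delta$, or follow a random fraction $\delta$ until death. The loss is
$$\mathcal L(\widehat h,h)=\sup_{1\le y\le2}\|\widehat h(y|\cdot)-h(y|\cdot)\|_{L^2(P)} .$$

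Let $\nu$ be the law of a recruited curve, and $\|\cdot\|_\nu$ the norm of $L^2(\nu)$. We identify a function of $u$ with a function of $x$ through $u=\langle x,\theta\rangle$. Let $S_0$ and $h_0$ be the marginal survival and hazard functions of $Y$. Set
$$S(t,u)=e^{-\int_0^t\lambda(s,u)ds},\qquad \pi(t,u)=\frac{\mu\,S(t,u)}{S_0(t)\int S(s,u)g(s)ds},\qquad \zeta=\frac{\pi\lambda}{h_0}.$$
The functions $\pi(t,\cdot)$ and $\zeta(t,\cdot)$ are the $\nu$-densities of the curves of those who enter at $t$ and of those who die at $t$. With $\pi^{(0)}=\pi$ and $\pi^{(1)}=\partial_t\pi$, differentiation gives
$$\pi^{(1)}=\pi(h_0-\lambda)=h_0(\pi-\zeta),\qquad\text{so that}\qquad \lambda=h_0-\pi^{(1)}/\pi. \tag{1}$$
This is the classical equation of mortality selection, see Price [14] and Vaupel *et al.* [18]. It gives two ways to estimate $\pi^{(1)}$. We use the entries at coarse time scales and the deaths at fine ones.

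**Scales.** Fix an accuracy $\varepsilon\in(0,1]$. Let $w_j=2^{-j}$ for $0\le j\le J$, where $J$ is the largest integer with $w_J^b\ge\varepsilon$. Put $\mathcal I_j=\mathcal I(w_j)$. Let $\mathcal T$ be a regular grid of $[1,2]$ with mesh at most $\varepsilon^{1/\min(b,1)}$ and as few points as possible. Take four disjoint blocks $B_1,\dots,B_4$ of $m=\lfloor n/4\rfloor$ subjects.

**Weights.** For $t\in\mathcal T$ and a scale $w$, let
$$U(s)=(1,z,\dots,z^{\lceil b\rceil})^\top\mathbf 1\{0\le z\le1\},\qquad z=(s-t)/w .$$
Coordinates are numbered from $0$, and inverses are Moore–Penrose inverses. For $r=0,1$, define the local polynomial weights
$$\alpha_i^{(r)}=w^{-r}\Big[\Big(\sum_{l\in B_3}UU^\top(T_l)\Big)^{-1}U(T_i)\Big]_r,\qquad \beta_i=\Delta_i\Big[\Big(\sum_{l\in B_4}\Delta_lUU^\top(Z_l)\Big)^{-1}U(Z_i)\Big]_0$$
for $i\in B_3$ and $i\in B_4$ respectively, and set them to zero elsewhere. As in Nielsen and Tanggaard [13], we estimate the marginal hazard by
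$$\widehat h_0(t)=\Big[\Big(\sum_{i\in B_4}\int_{T_i}^{Z_i}UU^\top(s)\,ds\Big)^{-1}\sum_{i\in B_4}\Delta_iU(Z_i)\Big]_0,$$
computed at $w=w_J$ and clipped to $[0,L]$. At $w=w_j$, put
$$\omega_{i,j}^{(0)}=\alpha_i^{(0)},\qquad \omega_{i,j}^{(1)}=\begin{cases}\alpha_i^{(1)},& w_j^2\ge\delta,\\ \widehat h_0(t)\,(\alpha_i^{(0)}-\beta_i),& w_j^2<\delta,\end{cases}\qquad \omega^{(r)}_{i,-1}=0 .$$

**Least squares.** For a constant $K$ fixed in Lemma 4.4, let
$$\mathcal F_j=\{v(\langle\cdot,\theta'\rangle):\ \theta'\in\Theta_q,\ |v|_a\le K,\ \|v\|_\infty\le Kw_j^b\},$$
where the links $v$ are defined on $[-1,1]$. Let $\eta_j=\eta_j'+\eta_j''$, where
$$\eta_j'=\mathcal I_j^{-1/(2+1/a)},\qquad \eta_j''=\begin{cases}\mathcal I_j^{-1/(2+q/a)},&a\le1,\\ (w_j^p/\mathcal I_j)^{1/(2+q)},&a>1.\end{cases}$$
Let $\mathcal N_j\subset\mathcal F_j$ be a minimal $\eta_j$-net for the empirical $L^2$ norm of the curves in $B_1$. The classes are separable in sup norm, so countable dense subclasses may be used to ensure measurability. Estimation over empirical nets is classical, see Rakhlin *et al.* [15].

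Let $\widehat\phi_j^{(r)}$ minimize over $\phi\in\mathcal N_j$ the contrast
$$\frac1m\sum_{i\in B_2}\phi(X_i)^2-2\sum_id_i\,\phi(X_i),\qquad d_i=\omega^{(r)}_{i,j}-\omega^{(r)}_{i,j-1}. \tag{2}$$
Finally, put
$$\widehat\pi^{(r)}=\sum_{j=0}^J\widehat\phi_j^{(r)},\qquad \widehat h(t|x)=\widehat h_0(t)-\frac{\widehat\pi^{(1)}(x)}{\max(\widehat\pi^{(0)}(x),e^{-6L})}. \tag{3}$$
We clip $\widehat h$ to $[0,L]$ and extend it to $[1,2]$ by using the nearest grid point.

## 3. Main results and assumptions

We work under the following conditions.

**(A1)** $X\in\mathbb B$ almost surely, and $\theta\in\Theta_q$.

**(A2)** The link $\lambda\ge0$ is measurable, and $|\lambda(y,\cdot)|_a\le L$ on $[-1,1]$ for every $y\in[0,3]$. For every $u\in[-1,1]$, we have $|\lambda(\cdot,u)|_b\le L$ and $\lambda(\cdot,u)\ge1/L$ on $[1,3]$.

**(A3)** $T$ is independent of $(X,Y)$ and takes values in $[0,3]$, where $1/L\le g\le L$.

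**(A4)** The $V_i$ are i.i.d. with a given law, independent of the recruited triples, and $D\ge2$.

**Remark 3.1.** No small ball condition is imposed on $P$, and no smoothness on $g$. The hazard may vanish on $[0,1)$. It does so in all our lower bounds, which therefore satisfy the support conditions $a_G<a_F$ and $b_G<b_F$ of [12].

Let $\mathcal R=\inf_{\widehat h}\sup\mathbb E\,\mathcal L(\widehat h,h)$. The infimum is over all estimators, and the supremum is over all laws satisfying (A1)–(A3).

Let $\rho_0$ solve $D\rho_0^{2+1/b}=\log(e/\rho_0)$, so that $\rho_0\asymp(\log D/D)^{b/(2b+1)}$. Put
$$\rho_1=\min\big(D^{-1/(2+1/b+1/a)},\ n^{-1/(2+3/b+1/a)}\big),$$
$$\rho_2=\begin{cases}\min\big(D^{-1/(2+1/b+q/a)},\ n^{-1/(2+3/b+q/a)}\big),&p\le1,\\[2pt] \min\big((n^{p-1}D^{3-p})^{-1/(4+2q)},\ n^{-1/(2+3/b+q/a)}\big),&1<p<3,\\[2pt] n^{-1/(2+q)},&p\ge3.\end{cases}$$
These are the costs of the marginal hazard, of the link and of the index. Define
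$$\rho=\rho(n,D)=\max(\rho_0,\rho_1,\rho_2).$$
Let $\ell(\varepsilon)=\log(e/\varepsilon)$ if $p\in\{1,3\}$, and $\ell(\varepsilon)=1$ otherwise.

**Theorem 3.2.** *Under (A1)–(A4),*
$$c\,\rho\le\mathcal R\le C\,\rho\,\ell(\rho).$$
*In particular, if $p\notin\{1,3\}$, then $\mathcal R\asymp\rho(n,D)$ uniformly in $n$ and in the law of the follow-up.*

To see the role of independence, replace (A3) by a weaker condition, and call $\mathcal R'$ the resulting minimax risk.

**(A3′)** $T$ and $Y$ are independent given $X$. The variable $T$ takes values in $[0,3]$, where its conditional density lies in $[1/L,L]$.

**Theorem 3.3.** *Under (A1), (A2), (A3′) and (A4), we have $\mathcal R'\ge c\,\rho(D,D)$, however large $n$ is.*

Thus, under (A3′), one cannot improve on the rate $\rho(D,D)$ that Theorem 3.2 attaches to $D$ fully followed subjects.

*Proof of Theorems 3.2 and 3.3.* The lower bounds follow from Lemmas 3.4 and 3.5 below, with $\varepsilon=\rho(n,D)/2$ and $\varepsilon=\rho(D,D)/2$ respectively. For the second, note that $\mathcal I(w)$ becomes $Dw$ when $n$ is replaced by $D$.

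If $\rho\le\varepsilon_0$, the upper bound follows from Proposition 4.1 with $k=1$ and $\varepsilon=\rho$, because the loss is at most $L$. If $\rho>\varepsilon_0$, the zero estimator suffices. □

**Lemma 3.4.** *For real $n\ge D\ge2$ and $0<\varepsilon\le1$, the inequalities $\varepsilon\ge\rho_0$, $\varepsilon\ge\rho_1$ and $\varepsilon\ge\rho_2$ are respectively equivalent to*

- **(C1)** $D\varepsilon^{2+1/b}\ge\log(e/\varepsilon)$;
- **(C2)** $\mathcal I(\varepsilon^{1/b})\,\varepsilon^{2+1/a}\ge1$;
- **(C3)** $\mathcal I(w)\,\varepsilon^{2+q}\ge w^p$ *for all* $w\in[\varepsilon^{1/b},1]$.

**Lemma 3.5.** *If one of (C1)–(C3) fails at some $\varepsilon\in(0,1]$, then $\mathcal R\ge c\varepsilon$. If one of them fails with $Dw$ in place of $\mathcal I(w)$, then $\mathcal R'\ge c\varepsilon$.*

## 4. Uniform almost complete convergence

Fix $k\ge1$. In this section and in the proofs of its lemmas, the constants, including $K$ and a small $\varepsilon_0>0$, may also depend on $k$. We assume (A1)–(A4) and $\varepsilon\le\varepsilon_0$ throughout.

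**Proposition 4.1.** *If $\rho\le\varepsilon\le\varepsilon_0$, the estimator (3) satisfies*
$$\mathbb P\big(\mathcal L(\widehat h,h)>C\varepsilon\,\ell(\varepsilon)\big)\le C\varepsilon^k .$$

*Proof.* Let $\mathcal A$ be the $\sigma$-field generated by the curves of $B_1$, the entry times of $B_3$, and the variables $(T_i,V_i,Z_i,\Delta_i)$ of $B_4$. The nets and the weights are $\mathcal A$-measurable. For $t\in\mathcal T$, put
$$\Pi_j^{(r)}=\sum_{i\in B_3}\omega_{i,j}^{(r)}\pi(T_i,\cdot)+\sum_{i\in B_4}\omega_{i,j}^{(r)}\zeta(Z_i,\cdot),\qquad v_j^{(r)}=\Pi_j^{(r)}-\Pi_{j-1}^{(r)},$$
where the sums run over the nonzero weights. By (1), (3) and Lemma 4.3,
$$\|\widehat h(t|\cdot)-h(t|\cdot)\|_\nu\le|\widehat h_0(t)-h_0(t)|+C\sum_{r=0}^1\|\widehat\pi^{(r)}-\pi^{(r)}(t,\cdot)\|_\nu. \tag{4}$$
Moreover,
$$\widehat\pi^{(r)}-\pi^{(r)}(t,\cdot)=\sum_{j=0}^J\big(\widehat\phi_j^{(r)}-v_j^{(r)}\big)+\big(\Pi_J^{(r)}-\pi^{(r)}(t,\cdot)\big). \tag{5}$$

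We work on the $\mathcal A$-measurable events of Lemmas 4.4 and 4.5. There, the first term on the right of (4) and the last term of (5) are bounded by $C\varepsilon$. Lemma 4.6 applies with $I=\mathcal I_j$ and $\eta=\eta_j$. It gives $\|\widehat\phi_j^{(r)}-v_j^{(r)}\|_\nu\le C\eta_j$ outside an event of conditional probability at most $2\exp(-\varepsilon^{-1/a})$.

The number of triples $(t,j,r)$ is polynomial in $1/\varepsilon$, and $\sum_j\eta_j\le C\varepsilon\ell(\varepsilon)$. This proves the bound on the grid, in $L^2(\nu)$. To conclude, note that $P\le C\nu$ and that $h$ changes by at most $L\varepsilon$ between neighbouring grid points. □

**Corollary 4.2.** *If $D=D_n$ is at least a fixed positive power of $n$, then the estimator with $\varepsilon=\rho$ and $k$ large enough satisfies $\mathcal L(\widehat h,h)=O_{a.co.}(\rho\,\ell(\rho))$.*

Indeed, $\rho$ is then eventually bounded by a negative power of $n$, so $\sum_n\rho^k<\infty$ for large $k$.

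**Lemma 4.3.** *We have $P\le C\nu$. For $t\in[1,3]$, the following hold.*

1. *Given $T_i=t$, the curve $X_i$ has $\nu$-density $\pi(t,\cdot)$. Given $(T_i,V_i,Z_i,\Delta_i)$ with $\Delta_i=1$ and $Z_i=t$, it has $\nu$-density $\zeta(t,\cdot)$.*
2. *We have $\pi\ge e^{-6L}$ and $1/L\le h_0\le L$. In $u$, the norms $|\cdot|_a$ of $\pi,\pi^{(1)},\zeta$ are at most $C$. In $t$, the norms $|\cdot|_b$ of $h_0,\pi^{(1)},\zeta$ and the norm $|\pi|_{b+1}$ are at most $C$.*
3. *The density of $T_i$ lies in $[c,C]$. The function $A(t)=\mathbb P(T_i\le t\le Z_i)$ lies in $[c\delta,C\delta]$, and $\mathbb P(\Delta_i=1,Z_i\in dt)=h_0(t)A(t)\,dt$.*

**Lemma 4.4.** *Assume (C1). With probability at least $1-C\varepsilon^k$, for all $t\in\mathcal T$, $0\le j\le J$ and $r=0,1$,*
$$|\widehat h_0(t)-h_0(t)|\le C\varepsilon,\qquad \max_i|\omega_{i,j}^{(r)}|+\sum_i(\omega_{i,j}^{(r)})^2\le C/\mathcal I_j,$$
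$$|\Pi_j^{(r)}|_a\le C,\qquad \|\Pi_j^{(r)}-\pi^{(r)}(t,\cdot)\|_\infty\le Cw_j^b .$$
*In particular, $v_j^{(r)}\in\mathcal F_j$ on this event if $K$ is large enough.*

**Lemma 4.5.** *Assume (C1)–(C3). Then*
$$\sum_j\eta_j\le C\varepsilon\,\ell(\varepsilon),\qquad \mathcal I_j\eta_j^2\ge\varepsilon^{-1/a},\qquad \log|\mathcal N_j|\le C\mathcal I_j\eta_j^2 .$$
*With probability at least $1-C\varepsilon^k$, every $\mathcal N_j$ is a $C\eta_j$-net of $\mathcal F_j$ in $L^2(\nu)$.*

**Lemma 4.6.** *Let $0<I\le n$ and $\eta>0$. Suppose that the numbers $d_i$, $i\in B_3\cup B_4$, and the finite class $\mathcal N$ are $\mathcal A$-measurable and satisfy the following conditions:*

- $\max_i|d_i|+\sum_id_i^2\le C/I$;
- *each $X_i$ with $d_i\ne0$ has, given $\mathcal A$, a $\nu$-density $f_i\le C$;*
- *the members of $\mathcal N$ are bounded by $C$, and $\log|\mathcal N|\le CI\eta^2$;*
- *some $\phi_0\in\mathcal N$ satisfies $\|\phi_0-v\|_\nu\le C\eta$, where $v=\sum_id_if_i$.*

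*Then the minimizer $\widehat\phi$ over $\mathcal N$ of the contrast in (2) satisfies $\|\widehat\phi-v\|_\nu\le C'\eta$ with conditional probability at least $1-2e^{-I\eta^2}$.*

## 5. Examples and comparison with the nonparametric model

**Example 5.1.** The table gives the order of $\mathcal R$ in four non-critical cases. The last column is the lower bound of Theorem 3.3.

| Index | $a=b$ | Before the plateau | Plateau | Range of $D$ on the plateau | After the plateau | Under (A3′) |
|---|---|---|---|---|---|---|
| known | 1 | $(\log D/D)^{1/3}$ | $n^{-1/6}$ | $[n^{1/2}\log n,\ n^{2/3}]$ | $D^{-1/4}$ | $D^{-1/4}$ |
| in $\mathbb B$ | 1 | $(\log D/D)^{1/3}$ | $n^{-1/7}$ | $[n^{3/7}\log n,\ n^{5/7}]$ | $D^{-1/5}$ | $D^{-1/5}$ |
| in $\mathbb B$ | 2 | $(\log D/D)^{2/5}$ | $n^{-2/9}$ | $[n^{5/9}\log n,\ n^{7/9}]$ | $(nD)^{-1/8}$ | $D^{-1/4}$ |
| in $\mathbb B$ | 3 | $(\log D/D)^{3/7}$ | $n^{-1/4}$ | $[n^{7/12}\log n,\ n]$ | none | $D^{-1/4}$ |

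More generally, if $q=2$ and $3/b+2/a<2$, then $\mathcal R\asymp\max(\rho_0,n^{-1/4})$. A number of deaths of order $n^{1/2+1/(4b)}\log n$ is then necessary and sufficient to reach the rate of complete follow-up.

The simulations of [12] compare the single index estimator with a fully nonparametric one. In the latter model, far fewer deaths are needed to reach the best rate. We replace (A1) and (A2) by the following condition.

**(NP)** $X$ takes values in a compact set $S_{\mathcal H}\subset\mathbb B$ such that $\log N(s,S_{\mathcal H},\|\cdot\|)\asymp s^{-\tau}$ for small $s$, with $\tau>0$. The hazard satisfies the bounds of (A2) with $a\le1$, and with $x\in S_{\mathcal H}$ in place of $u\in[-1,1]$.

**Theorem 5.2.** *Under (NP), (A3) and (A4), with constants that also depend on $S_{\mathcal H}$, the minimax risk is of order*
$$\max\big\{(\log D/D)^{b/(2b+1)},\ (\log n)^{-a/\tau}\big\}.$$
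*With (A3′) in place of (A3), it is at least $c(\log D)^{-a/\tau}$.*

So, under (A3), a number of deaths of order $(\log n)^{(2+1/b)a/\tau}\log\log n$ is necessary and sufficient for the rate of complete follow-up.

*Proof.* Take $\varepsilon=\max(\rho_0,C_1(\log n)^{-a/\tau})$ with $C_1$ large. We may assume that $\varepsilon\le\varepsilon_0$. Lemmas 4.3, 4.4 and 4.6 hold with $x$ in place of $u$, since their proofs do not use the index.

Round the values of a function on a $c\varepsilon^{1/a}$-net of $S_{\mathcal H}$. This shows that the ball $\{|v|_a\le K\}$ has an $\varepsilon$-net $\mathcal N$ in sup norm with
$$\log|\mathcal N|\le e^{C\varepsilon^{-\tau/a}}\log(C/\varepsilon)\le\sqrt n\,\log(C/\varepsilon)\le Cn\varepsilon^{2+3/b}\le C\mathcal I_J\varepsilon^2 .$$
The third inequality holds because $1/\varepsilon\le(\log n)^{a/\tau}$. Define $\widehat\pi^{(r)}$ by minimizing (2) once, over $\mathcal N$, with $d_i=\omega_{i,J}^{(r)}$. Lemmas 4.4 and 4.6, together with (4), bound the risk by $C\varepsilon$.

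The lower bound $c\rho_0$ comes from the first case in the proof of Lemma 3.5, where the hazards do not depend on $x$.

For the other lower bounds, let $M\ge2$. Choose $M$ points $x_l\in S_{\mathcal H}$ at mutual distances at least $2s$, where $s=c(\log M)^{-1/\tau}\le1$. For $\sigma\in\{-1,1\}^M$ and small $\kappa$, put
$$v_\sigma(x)=\kappa\sum_l\sigma_l\,(s-\|x-x_l\|)_+^a,\qquad w=s^{a/b}.$$
Then $|v_\sigma|_a\le3\kappa$ and $\|v_\sigma\|_\infty=\kappa w^b$. Apply Lemma 6.2 with $\gamma=\kappa s^a$, taking $M=n$ under (A3) and $M=\lceil D\rceil$ under (A3′). □

## 6. Proofs of technical lemmas

We first collect the known tools that we use. KL denotes the Kullback–Leibler divergence.

**Lemma 6.1.** *The following hold with absolute constants.*

1. *(Bernstein.) A sum of independent variables bounded by $B$, with total variance at most $\sigma^2$, is within $C(\sigma\sqrt z+Bz)$ of its mean with probability at least $1-2e^{-z}$.*
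2. *([8, Theorem 11.2].) Let $\mathcal G$ be a class of functions bounded by $B$, and let $\|\cdot\|_m$ be the empirical $L^2$ norm of an $m$-sample from $\nu$. Then*
$$\mathbb P\big(\exists f\in\mathcal G:\|f\|_\nu>2\|f\|_m+s\big)\le3\sup_QN(cs,\mathcal G,L^2(Q))\,e^{-cms^2/B^2}.$$
3. *(Assouad, [17, Theorem 2.12].) Suppose that laws indexed by $\sigma\in\{-1,1\}^M$ have $\mathrm{KL}\le1$ whenever the indices differ in one coordinate. Then every estimator of $\sigma$ has expected Hamming error at least $cM$ under one of them.*
4. *([17, Theorem 2.5].) Let $M\ge2$, and suppose that $\mathrm{KL}(Q_l,Q_0)\le\frac1{10}\log M$ for $1\le l\le M$. Then every test between $Q_0,\dots,Q_M$ errs with probability at least $c$ under one of them.*

*Proof of Lemma 3.4.* The first two equivalences are immediate. Condition (C3) says that $\varepsilon^{2+q}\Phi\ge1$ on $[\varepsilon^{1/b},1]$, where $\Phi(w)=\max(Dw^{1-p},nw^{3-p})$. We compute the minimum of $\Phi$ on this interval.

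If $p\le1$, then $\Phi$ is nondecreasing and the minimum is $\Phi(\varepsilon^{1/b})$. If $p\ge3$, then $\Phi$ is nonincreasing and the minimum is $n$. If $1<p<3$, then $\Phi$ decreases up to $\sqrt{D/n}$ and increases afterwards, so the minimum is
$$\max\big((n^{p-1}D^{3-p})^{1/2},\ n\varepsilon^{(3-p)/b}\big).$$
The identity $q-p/b=q/a$ gives $\rho_2$ in each case. □

*Proof of Lemma 4.3.* Put $\bar S(u)=\int S(s,u)g(s)ds$. The quantities $S,S_0,\bar S,\mu$ all lie in $[e^{-3L},1]$, and $d\nu/dP=\bar S/\mu$. This gives $P\le C\nu$ and $\pi\ge e^{-6L}$.

On $\{t\le y\le3\}$, a recruited triple has law
$$\mu^{-1}\lambda(y,u)S(y,u)g(t)\,P(dx)\,dy\,dt.$$
The pair $(X_i,T_i)$ has law $\mu^{-1}S(t,u)g(t)P(dx)dt$. Since $V_i$ is independent of the triple, part 1 follows.

Bounds on Hölder norms are preserved, up to constants, by products, by averaging over a parameter, by exponentiation, and by taking reciprocals of functions bounded below. Hence $S(t,\cdot)$ and $\bar S$ have bounded norm $|\cdot|_a$, while $S(\cdot,u)$ and $S_0$ have bounded norm $|\cdot|_{b+1}$ on $[1,3]$. Part 2 follows from $h_0=\int\lambda S\,dP/S_0$ and (1).

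The density of $T_i$ is $S_0g/\mu$. By independence,
$$A(t)=\mu^{-1}S_0(t)\,\mathbb E\int_{(t-V_1)_+}^tg(s)\,ds .$$
The subdensity of the recorded deaths is the same expression with $h_0S_0$ in place of $S_0$. Part 3 follows because $\delta\le\mathbb E\min(V_1,t)\le3\delta$. □

*Proof of Lemma 4.4.* Fix $t$ and $w=w_j$. Let $\Gamma$ be one of the three matrices inverted in Section 2. Put $\Lambda=nw$ for the matrix built on $B_3$, and $\Lambda=Dw$ for the other two. By Lemma 4.3, the eigenvalues of $\mathbb E\Gamma$ lie in $[c\Lambda,C\Lambda]$.

Each entry of $\Gamma$, and each entry of $W=\sum_{B_4}\Delta_iU(Z_i)$ with $\Lambda=Dw$, is a sum of independent $[0,1]$-valued variables with total mean at most $C\Lambda$. By (C1), $\Lambda\varepsilon^2\ge\log(e/\varepsilon)$. Apply Bernstein's inequality with $z=C\log(e/\varepsilon)$, and take a union bound over $(t,j)$. With probability at least $1-C\varepsilon^k$, all these entries are within $C\varepsilon\Lambda$ of their means.

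We work on this event. For $\varepsilon_0$ small, $\|\Gamma^{-1}\|\le C/\Lambda$. At most $Cnw$ of the $\alpha_i^{(r)}$ and at most $CDw$ of the $\beta_i$ are nonzero, and
$$|\alpha_i^{(r)}|\le\frac{C}{nw^{1+r}},\qquad|\beta_i|\le\frac C{Dw}. \tag{6}$$
We always have $\mathcal I(w)\le nw$. The weights $\alpha^{(1)}$ are used only when $\mathcal I(w)=nw^3$, and the weights $\beta$ only when $\mathcal I(w)=Dw$. So (6) gives the stated bounds on $\omega$.

Next take $w=w_J$, and let $\Gamma$ be the matrix in $\widehat h_0$. Write the Taylor polynomial of $h_0$ at $t$, of degree $\lceil b\rceil-1$, as $\mathbf c^\top U$ on $[t,t+w]$. Then $\|\mathbf c\|\le C$, $\mathbf c_0=h_0(t)$, and
$$\|\mathbb EW-(\mathbb E\Gamma)\mathbf c\|=m\Big\|\int U(s)\big(h_0(s)-\mathbf c^\top U(s)\big)A(s)\,ds\Big\|\le C\Lambda w_J^b\le C\Lambda\varepsilon .$$
Hence $\|W-\Gamma\mathbf c\|\le C\Lambda\varepsilon$, and $|\widehat h_0(t)-h_0(t)|\le C\varepsilon$.

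For polynomials of degree at most $\lceil b\rceil$, the weights $\alpha^{(0)}$ and $\beta$ reproduce the value at $t$, and $\alpha^{(1)}$ reproduces the derivative at $t$. Taylor's formula and (6) therefore give, uniformly in $u$ and for every $w=w_j$,
$$\sum_i\alpha_i^{(r)}\pi(T_i,u)=\pi^{(r)}(t,u)+O(w^{b+1-r}),\qquad\sum_i\beta_i\zeta(Z_i,u)=\zeta(t,u)+O(w^b).$$
Together with (1), the bound on $\widehat h_0$ and the inequality $\varepsilon\le w^b$, this proves the bound in sup norm.

For $\alpha^{(0)}$ and $\beta$, the bound on $|\cdot|_a$ follows from $\sum|\alpha_i^{(0)}|+\sum|\beta_i|\le C$. For $\alpha^{(1)}$, we have $\sum\alpha_i^{(1)}=0$ and $\sum|\alpha_i^{(1)}|\le C/w$. It then suffices to note that, for $T_i\in[t,t+w]$,
$$|\pi(T_i,\cdot)-\pi(t,\cdot)|_a\le\int_t^{t+w}|\pi^{(1)}(s,\cdot)|_a\,ds\le Cw. \qquad\square$$

*Proof of Lemma 4.5.* We have $\mathcal I_{j-1}\ge2\mathcal I_j$, and (C2) gives $\eta_J'\le\varepsilon$. Hence $\sum\eta_j'\le C\varepsilon$, and
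$$\mathcal I_j\eta_j^2\ge(\eta_j')^{-1/a}\ge\varepsilon^{-1/a}.$$
If $a\le1$, the same argument, with (C3) at $w=\varepsilon^{1/b}$, gives $\sum\eta_j''\le C\varepsilon$.

If $a>1$, then (C3) gives $\eta_j''\le\varepsilon$ for every $j$. The ratio $w_j^p/\mathcal I_j$ equals $w_j^{p-3}/n$ when $w_j^2\ge\delta$, and $w_j^{p-1}/D$ otherwise. If $p\notin\{1,3\}$, the sequence $\eta_j''$ thus consists of two geometric progressions with ratios different from $1$, and its sum is at most $C\varepsilon$. In every case the sum is at most $(J+1)\varepsilon\le C\varepsilon\log(e/\varepsilon)$.

We now bound the entropy. Let $Q$ be a law on $\mathbb B$, and put $d_Q(\theta,\theta')=\|\langle\cdot,\theta-\theta'\rangle\|_{L^2(Q)}$. We claim that
$$\log N(s,\Theta_q,d_Q)\le Cs^{-q},\qquad s>0. \tag{7}$$
This is trivial if $q=0$ or $s\ge1$. A centred Gaussian vector $G$ with covariance $\int x\otimes x\,dQ$ satisfies $\mathbb E\|G\|\le1$. Sudakov's inequality $s\sqrt{\log N(s,\mathbb B,d_Q)}\le C\,\mathbb E\|G\|$ [11, Theorem 3.18] then gives (7) for $q=2$.

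For $0<q<2$, the ellipsoid $\Theta_q$ has semi-axes $l^{-(1/q-1/2)}$. It is therefore covered by $\exp(Cs^{-q})$ balls of $\mathcal H$ of radius $s^{1-q/2}$ [1, Section 1.3]. Applying the case $q=2$ to each ball proves (7).

The links have entropy at most $C\eta^{-1/a}$ at radius $\eta$ in sup norm [10]. If $a\le1$, Jensen's inequality shows that replacing $\theta$ by $\theta'$ moves a member of $\mathcal F_j$ by at most $Kd_Q(\theta,\theta')^a$ in $L^2(Q)$.

If $a>1$, Taylor's formula and the equivalence of norms on polynomials of bounded degree give
$$\|v'\|_\infty\le C\big(s^{-1}\|v\|_\infty+s^{a-1}|v|_a\big),\qquad0<s\le1 .$$
Taking $s=w_j^{b/a}$ shows that the links in $\mathcal F_j$ have Lipschitz constant at most $Cw_j^{b(1-1/a)}$. Thus fine scales require only a rough knowledge of the index. By (7),
$$\log N(\eta,\mathcal F_j,L^2(Q))\le C\eta^{-1/a}+C\begin{cases}\eta^{-q/a},&a\le1,\\ w_j^p\,\eta^{-q},&a>1.\end{cases}$$
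At $\eta=\eta_j/2$, this is at most $C\mathcal I_j\eta_j^2$, by the definition of $\eta_j$. This bounds $\log|\mathcal N_j|$.

Finally, apply Lemma 6.1(2) to $\mathcal F_j-\mathcal F_j$ with $s=C_2\eta_j$. Since $\mathcal I_j\le n\le8m$, the exceptional probability is at most $3\exp(-\mathcal I_j\eta_j^2)$ when $C_2$ is large. Outside this event, $\mathcal N_j$ is a $(2+C_2)\eta_j$-net in $L^2(\nu)$. A union bound over $j$ completes the proof. □

*Proof of Lemma 4.6.* Condition on $\mathcal A$. The contrast at $\phi$ minus the contrast at $\phi_0$ is
$$\frac1m\sum_{i\in B_2}(\phi^2-\phi_0^2)(X_i)-2\sum_id_i(\phi-\phi_0)(X_i).$$
Its mean is $\|\phi-v\|_\nu^2-\|\phi_0-v\|_\nu^2$. Its summands are independent and bounded by $C/I$, with total variance at most $C\|\phi-\phi_0\|_\nu^2/I$.

Apply Bernstein's inequality with $z=\log|\mathcal N|+I\eta^2$. With the stated probability, the deviation from the mean is at most $C(\eta\|\phi-\phi_0\|_\nu+\eta^2)$ for all $\phi\in\mathcal N$. At $\widehat\phi$ the difference of contrasts is nonpositive. Therefore
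$$\|\widehat\phi-v\|_\nu^2\le C\eta\|\widehat\phi-v\|_\nu+C\eta^2,$$
which gives the claim. □

**Construction for the lower bounds.** Fix a $C^\infty$ function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\max|\psi|=1$. Let $\kappa$ be a small constant. We use hazards
$$h(y|x)=\mathbf 1\{y\ge1\}+\xi(y,x),\qquad y\ge0,$$
where $|\xi|\le\kappa$ and $\xi$ vanishes for $y\notin[1,2]$. Put $\Xi(t,x)=\int_0^t\xi(y,x)dy$. In each family below, the recruited pair $(X_i,T_i)$ has a density in $[c,C]$ with respect to $Q(dx)\,dt$ on $\mathbb B\times[0,3]$, for a fixed law $Q$.

Consider two members of a family, with hazards $h$ and $\tilde h$. Given $(X_i,T_i,V_i)$, the divergence between the laws of $(Z_i,\Delta_i)$ is
$$\int_{T_i}^{T_i+V_i}e^{-\int_{T_i}^yh}\,\big\{h\log(h/\tilde h)-h+\tilde h\big\}\,dy .$$
The integrand is at most $C(\xi-\tilde\xi)^2$. Also, $\mathbb E\int_0^3\mathbf 1\{t\le y\le t+V_1\}dt\le2\delta$ for $y\le2$. By the chain rule, the follow-up contributes at most
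$$CD\iint(\xi-\tilde\xi)^2\,dy\,dQ \tag{8}$$
to the divergence between the two $n$-samples.

Suppose in addition that both members have $P=Q$ and $g=1/3$. Then the density of $(X_i,T_i)$ is proportional to $e^{-(t-1)_+-\Xi}$. Bounding KL by $\chi^2$, we find that the pairs $(X_i,T_i)$ contribute at most
$$Cn\iint(\Xi-\tilde\Xi)^2\,dt\,dQ. \tag{9}$$

**Lemma 6.2.** *Let $0<w\le1$ and $\gamma>0$, and let $x_1,\dots,x_M$ be distinct admissible curves. For $\sigma\in\{-1,1\}^M$, let $v_\sigma$ satisfy $\|v_\sigma\|_\infty\le\kappa$ and $v_\sigma(x_l)=\gamma\sigma_l$. Suppose that the perturbations*
$$\xi_\sigma(y,x)=\psi((y-1)/w)\,v_\sigma(x)$$
*give hazards in the model. There is a constant $c_1>0$ such that the minimax risk is at least $c\gamma$ under (A3) if $\gamma^2\mathcal I(w)\le c_1M$, and under (A3′) if $\gamma^2Dw\le c_1M$.*

*Proof.* Let $Q$ be uniform on the $x_l$. Under (A3), take $P=Q$ and $g=1/3$. Since $\int\psi=0$, the function $\Xi_\sigma(\cdot,x_l)$ vanishes outside $[1,1+w]$ and is bounded by $\gamma w$. By (8) and (9), neighbouring hypotheses satisfy
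$$\mathrm{KL}\le C\gamma^2(Dw+nw^3)/M\le1.$$

Under (A3′), take
$$z_\sigma(x)=\int_0^3e^{\Xi_\sigma(t,x)}dt,\qquad g_\sigma(t|x)=\frac{e^{\Xi_\sigma(t,x)}}{z_\sigma(x)},\qquad P_\sigma(dx)\propto z_\sigma(x)\,Q(dx).$$
For small $\kappa$, we have $g_\sigma\in[1/4,4]$ and $P_\sigma\ge Q/2$. The law of $(X_i,T_i)$ is now proportional to $e^{-(t-1)_+}Q(dx)dt$ for every $\sigma$. Only (8) remains, so neighbours satisfy $\mathrm{KL}\le C\gamma^2Dw/M\le1$.

In both cases, choose $y_0$ such that $\psi_0=\psi((y_0-1)/w)=\pm1$. Estimate $\sigma_l$ by the sign of $\psi_0(\widehat h(y_0|x_l)-1)$. If $H$ signs are wrong, the loss is at least $\gamma\sqrt{H/(2M)}\ge\gamma H/(2M)$. Assouad's lemma concludes the proof. □

*Proof of Lemma 3.5.* We treat the three conditions in turn.

**(i) Failure of (C1).** Let $M=\lceil2\varepsilon^{-1/b}\rceil$, let $\xi_0=0$, and put
$$\xi_l(y)=\kappa\varepsilon\,\psi\big(M(y-1)-l+1\big),\qquad1\le l\le M .$$
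Take $X$ constant and $g_l\propto e^{\Xi_l}$ on $[0,3]$. Since $\varepsilon M^b\le3^b$, conditions (A1)–(A3) hold for small $\kappa$. The hazards are at mutual distance $\kappa\varepsilon$, and the law of $(X_i,T_i)$ does not depend on $l$. By (8), the divergence from hypothesis $l$ to hypothesis $0$ is at most
$$C\kappa^2D\varepsilon^{2+1/b}\le C\kappa^2\log(e/\varepsilon)\le\tfrac1{10}\log M .$$
Lemma 6.1(4) gives $\mathcal R'\ge\mathcal R\ge c\varepsilon$.

In the remaining cases we use Lemma 6.2. For small $\kappa$, a perturbation $\psi((y-1)/w)\,v(\langle x,\theta\rangle)$ satisfies (A2) whenever
$$|v|_a\le C\kappa\qquad\text{and}\qquad\|v\|_\infty\le\kappa w^b. \tag{10}$$

**(ii) Failure of (C2).** Put $w=\varepsilon^{1/b}$, $M=\lceil\varepsilon^{-1/a}\rceil$, $\theta=e_1$ and $x_l=(l/M)e_1$. Let $\chi$ be a $C^\infty$ function supported in $(-1/2,1/2)$, with $|\chi|\le\chi(0)=1$. The links
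$$u\mapsto\kappa\varepsilon\sum_{l=1}^M\sigma_l\,\chi(Mu-l)$$
satisfy (10). Here $\gamma=\kappa\varepsilon$, and $\gamma^2\mathcal I(w)<\kappa^2\varepsilon^{-1/a}\le\kappa^2M$. Lemma 6.2 applies.

**(iii) Failure of (C3) at some $w\in[\varepsilon^{1/b},1]$.** If $q=0$, then (C2) fails too, so we assume that $q>0$. Put
$$s=\varepsilon w^{-b}\,w^{b/a}\le1,\qquad M=\lfloor s^{-q}\rfloor,\qquad x_l=e_l,\qquad\theta_\sigma=s\sum_{l=1}^M\sigma_le_l .$$
Then $\theta_\sigma\in\Theta_q$, because $s^2\sum_{l\le M}l^{2/q-1}\le s^2M^{2/q}\le1$.

The link $v(u)=\kappa w^b\sin(uw^{-b/a})$ satisfies (10). Moreover,
$$v(\langle x_l,\theta_\sigma\rangle)=\gamma\sigma_l,\qquad\gamma=\kappa w^b\sin(\varepsilon w^{-b})\in[\kappa\varepsilon/2,\ \kappa\varepsilon].$$
The failure of (C3) gives
$$\gamma^2\mathcal I(w)<\kappa^2w^p\varepsilon^{-q}=\kappa^2s^{-q}\le2\kappa^2M,$$
so Lemma 6.2 applies again.

Cases (ii) and (iii), with $Dw$ in place of $\mathcal I(w)$, give the statement on $\mathcal R'$. □

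## Conclusion

Under (A1)–(A4), the independence of the truncation variable and the curve allows entry times to replace deaths, to the extent described by $\rho(n,D)$. This rate is exact up to constants unless $p\in\{1,3\}$. In these two cases we have not closed a gap of one logarithmic factor.

The results are worst-case statements over the law of the curves, and the least favourable laws depend on $(n,D)$. Unlike the loss in [12], ours is integrated over the curves. The estimator uses $a,b,q,L,\delta$ and searches over very large nets. It serves to establish the rate, and we make no claim about adaptation or numerical performance.

## References

[1] B. Carl and I. Stephani, *Entropy, Compactness and the Approximation of Operators*, Cambridge University Press, 1990.

[2] K. C. G. Chan, *Survival analysis without survival data: connecting length-biased and case-control data*, Biometrika, **100** (2013), 764–770.

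[3] F. Comte, S. Gaïffas and A. Guilloux, *Adaptive estimation of the conditional intensity of marker-dependent counting processes*, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, **47** (2011), 1171–1196.

[4] F. Ferraty, A. Peuch and P. Vieu, *Modèle à indice fonctionnel simple*, Comptes Rendus Mathématique, **336** (2003), 1025–1028.

[5] F. Ferraty, A. Rabhi and P. Vieu, *Estimation non-paramétrique de la fonction de hasard avec variable explicative fonctionnelle*, Revue Roumaine de Mathématiques Pures et Appliquées, **53** (2008), 1–18.

[6] F. Ferraty and P. Vieu, *Nonparametric Functional Data Analysis: Theory and Practice*, Springer, 2006.

[7] S. Gaïffas and G. Lecué, *Optimal rates and adaptation in the single-index model using aggregation*, Electronic Journal of Statistics, **1** (2007), 538–573.

[8] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

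[9] C.-Y. Huang and J. Qin, *Semiparametric estimation for the additive hazards model with left-truncated and right-censored data*, Biometrika, **100** (2013), 877–888.

[10] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Matematicheskikh Nauk, **14(2)** (1959), 3–86.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[12] S. Mekkaoui, A. A. Bouchentouf and A. Rabhi, *Strong uniform consistency of the conditional hazard function with functional explanatory variable in single functional index model under randomly truncated data*, Filomat, **38(19)** (2024), 6911–6935.

[13] J. P. Nielsen and C. Tanggaard, *Boundary and bias correction in kernel hazard estimation*, Scandinavian Journal of Statistics, **28** (2001), 675–698.

[14] G. R. Price, *Selection and covariance*, Nature, **227** (1970), 520–521.

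[15] A. Rakhlin, K. Sridharan and A. B. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli, **23** (2017), 789–824.

[16] W. Stute and J.-L. Wang, *The central limit theorem under random truncation*, Bernoulli, **14** (2008), 604–622. (Background on the Lynden-Bell estimator.)

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] J. W. Vaupel, K. G. Manton and E. Stallard, *The impact of heterogeneity in individual frailty on the dynamics of mortality*, Demography, **16** (1979), 439–454.

[19] F. Wu, S. Kim, J. Qin, R. Saran and Y. Li, *A pairwise likelihood augmented Cox estimator for left-truncated data*, Biometrics, **74** (2018), 100–108.

[20] A. I. Yashin, G. De Benedictis, J. W. Vaupel *et al.*, *Genes, demography, and life span: the contribution of demographic data in genetic studies on aging and longevity*, American Journal of Human Genetics, **65** (1999), 1178–1193.
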